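# The Exact Limit of Convexification for Neural Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a convex program can compete with all neural graphs of a given size. The result holds for every nonlinear library of nodes, every scale of the weights and every convex Lipschitz loss on finitely many labels, with no restriction on depth. Two numbers, read off from single nodes, decide the answer. The first gives the least excess risk attainable in polynomial time. A convex program approaches it, and if one-way functions exist, no efficient algorithm does better. The second gives the least excess risk attainable at a cost independent of the size of the graph, for nodes of bounded arity and all but countably many scales. Between the two, the cost for size $s$ and inputs of norm $R$ is $s^{\Theta(R^2)}$. For tanh at scale $\delta$ with the absolute loss, both limits equal the largest root of $m=\tanh(\delta m)$.

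## 1 Introduction

Xiao [2018] describes a learning architecture as a *neural graph*, whose nodes are operators, nonlinear functions and embedded algorithms. That paper proposes a *scale mechanism*: replace each nonlinearity $\phi(z)$ by $\phi(\delta z)$ with $\delta$ small, so that training becomes nearly convex. Three questions remain. How small must $\delta$ be? How much does convexification lose when $\delta$ is larger? Could a non-convex method avoid that loss?

Convexity in the original weights is too much to ask, since even slight nonlinearities create bad local minima [Yun et al., 2019]. We therefore ask for one convex program, linear in a fixed feature map, that predicts nearly as well as the best graph on every distribution. The difference in expected loss is its *excess risk*.

The answer depends on the *chords* of the scaled nodes. A chord has length $D$ and height $H$ if moving the arguments by $D$ moves the value by $H$. Roughly, $r_-$ is the first radius that no chord crosses upward, and $r_+$ is the last radius that some chord crosses. An explicit function $\rho$, determined by the loss, converts a radius into an excess risk.

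We prove that ***convexification is optimal: for every library and every scale, the infimum of the excess risk attainable in polynomial time is $\rho(r_-)$, and convex programs approach it.*** For graphs of size $s$ and inputs of norm at most $R$, there are three regimes.

| Target excess risk $\varepsilon$ | Cost | Proof |
|---|---|---|
| $\varepsilon>\rho(r_+)$ | independent of $s$ | Theorem 2 |
| $\rho(r_-)<\varepsilon<\rho(r_+)$ | $s^{\Theta(R^2)}$ for large $R$ | Theorems 1 and 4 |
| $\varepsilon<\rho(r_-)$ | superpolynomial | Theorem 3 |

The lower bounds are unconditional for convexifications. For arbitrary algorithms they assume one-way functions. The first row holds at every scale for unary nodes, and at all but countably many scales for nodes of bounded arity.

For tanh with the absolute loss, both thresholds equal the largest root of $m=\tanh(\delta m)$, the Curie–Weiss magnetization. It is $0$ for $\delta\le1$, about $0.17$ at $\delta=1.01$, and about $0.50$ at $\delta=1.1$.

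**Contributions.** **(1.)** We convexify graphs of arbitrary depth whose nodes may be multivariate and discontinuous. **(2.)** We prove matching lower bounds. Their main ingredient is that one expanding chord lets a graph simulate all circuits at the full height of that chord, even when weak signals cannot be amplified to that height. **(3.)** We obtain the exact threshold for inputs in a cube, and a version of Xiao's landscape conjecture for graphs with one added linear branch.

## 2 Related Work

Shalev-Shwartz et al. [2011] learned a sigmoid neuron by a kernel method. The closest earlier work is Zhang et al. [2016]. It uses the weight normalization adopted here and treats certain activations with everywhere convergent power series, at a cost that grows rapidly with depth. Goel et al. [2017] treat ReLU and sigmoid networks; for $L$ ReLU layers their time is exponential in $\varepsilon^{-L}$. Goel and Klivans [2019] handle two nonlinear layers, and Daniely et al. [2023] handle random networks of constant depth. Bartlett [1998] and Golowich et al. [2018] give size-independent sample bounds, without efficient algorithms.

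Cryptographic hardness for networks goes back to Kearns and Valiant [1994]. Zhang et al. [2016] exclude polynomial dependence on the weight norm, and Grohs and Trödler [2026] prove lower bounds for tanh networks at finite precision. To our knowledge, the optimal excess risk at a fixed scale has not been determined.

Several ideas below are borrowed. That robustness makes learning easy is the theme of Arriaga and Vempala [2006], and Chandrasekaran et al. [2024] use Gaussian smoothing for agnostic learning. Restoring a signal after each gate is due to von Neumann [1956]. Lemma 5 is a convex analogue of the interpolation theorem of Baker and Pixley [1975]. We also use perfect hash families [Fredman and Komlós, 1984], sampling of weights [Barron and Klusowski, 2018], and the effect of a linear branch on local minima [Shamir, 2018; Kawaguchi and Bengio, 2019].

## 3 Notation, Chords and Convexification

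**Graphs.** A *library* is any set of Borel functions $\phi:\mathbb R^k\to\mathbb R$, not all affine. The arity $k$ may vary. Fix a scale $\delta>0$. Inputs lie in $X=\{x\in\mathbb R^n:\|x\|_2\le R\}$, where $R\ge1$.

A *graph* is a finite sequence of nodes $h_v=\phi_v(\delta z_1,\dots,\delta z_k)$, with $\phi_v$ in the library. Each argument is a *form*
$$
z=\sum_{u<v}w_uh_u+\langle a,x\rangle+b,\qquad \sum_u|w_u|+\|a\|_2\le1,\quad b\in\mathbb R. \tag{1}
$$
Thus $\delta$ bounds the norm of the incoming weights. The output $f(x)\in Q=[-M,M]^q$ consists of $q$ further forms, each clipped to $[-M,M]$. The *size* is the number of forms, and $s\ge2$ denotes a bound on it.

A combination of forms whose coefficients have absolute sum at most one is again a form. Distances in $\mathbb R^k$ and $\mathbb R^q$ are taken in the maximum norm.

**Chords.** For $\phi$ in the library and $z,z'\in\mathbb R^k$, the chord from $z$ to $z'$ has length $D=\|z-z'\|_\infty$ and height $H=|\phi(\delta z)-\phi(\delta z')|$. It is *expanding* if $H>D$.

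An interval $J=[0,r]$ or $[0,r)$, with $0<r<\infty$, is *stable* if every chord with length in $J$ has height in $J$. We then call $r$ a stable radius. For continuous nodes this just means that no chord has $D\le r<H$. Define
$$
r_-=\inf\{\text{stable radii}\},\qquad r_+=\sup\{\text{heights of expanding chords}\},
$$
with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. Every $r>r_+$ is stable, so $r_-\le r_+$. Cutting chords into equal pieces shows that positive integer multiples of a stable interval are stable.

Stability propagates along the graph. Suppose $J$ is stable and $|\langle a,x-x'\rangle|/\|a\|_2\in J$ for every nonzero $a$ in the graph. By induction with (1),
$$
\text{every form and node changes by an amount in }J\text{ between }x\text{ and }x'. \tag{2}
$$

The scale is *regular* if all nodes are unary, or if the arities are bounded and $r_+$ is right-continuous at $\delta$. Since $r_+$ is nondecreasing in $\delta$, a library of bounded arity has at most countably many irregular scales.

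**Losses.** Labels lie in a finite set $Y$. The loss $\ell(p,y)\ge0$ is convex and $\Lambda$-Lipschitz in $p\in\mathbb R^q$, and its values and subgradients are efficiently computable. Put
$$
\rho(r)=\sup_I\ \inf_{p\in\mathbb R^q}\ \max_{y\in Y}\Big[\ell(p,y)-\min_{u\in I}\ell(u,y)\Big], \tag{3}
$$
where $I$ ranges over closed boxes in $Q$ with sides at most $r$. This is the regret of knowing only that the graph's output lies in $I$. The function $\rho$ is nondecreasing, $\Lambda$-Lipschitz, and constant on $[2M,\infty]$. Also $\rho(0)\le0$.

**Convexifications and learners.** A *convexification with excess $\varepsilon$ and norm $B$* is a map $\Phi$ from $X$ into the unit ball of a Hilbert space with the following property. For every graph $f$ of size at most $s$, some linear map $W$ of Hilbert–Schmidt norm at most $B$ satisfies
$$
\ell(W\Phi(x),y)\le\ell(f(x),y)+\varepsilon\qquad\text{for all }x\in X,\ y\in Y. \tag{4}
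$$

A *learner* receives $n$, $s$, independent examples and a test input, and returns a prediction. It has *excess $\varepsilon$* if, on every distribution, its expected loss exceeds that of every graph of size at most $s$ by at most $\varepsilon$.

The objective $\mathbb E\,\ell(W\Phi(x),y)$ is convex in $W$. After $N\ge B^2\Lambda^2/\gamma^2$ steps, averaged stochastic gradient descent is within $\gamma$, in expectation, of the best $W$ of norm at most $B$ [Shalev-Shwartz and Ben-David, 2014, Corollary 14.12]. It needs $O(N^2)$ evaluations of the kernel $\langle\Phi(x),\Phi(x')\rangle$. All our thresholds are strict inequalities, so it suffices to construct convexifications with explicit kernels. Time in the upper bounds counts real operations.

Throughout, the library, $\delta$, $Q$, the loss and $\varepsilon>0$ are fixed. Implied constants may depend on them, but not on $n$ or $s$. Implied constants in exponents do not depend on $R$.

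## 4 Proof of Convexification

We locate the output of the graph in a small box from a noisy copy of the input. We then predict optimally for that box and average over the noise.

**Lemma 1.** *Let $\rho(r)<\varepsilon$. There are $\eta>0$ and finitely many boxes $I_t\subseteq Q$, with predictions $p_t\in\mathbb R^q$, such that:*

1. *every subset of $Q$ of diameter at most $r$ lies in some $I_t$;*
2. *if $t$ is random and a fixed $u\in Q$ lies in $I_t$ with probability at least $1-\eta$, then $\ell(\mathbb Ep_t,y)\le\ell(u,y)+\varepsilon$ for all $y$.*

*Proof.* Choose $0<\gamma<\varepsilon$ with $\rho(r+\gamma)<\varepsilon-\gamma$. Take the cubes of side $r+\gamma$ with lower corner on a grid of mesh $\gamma$, and intersect them with $Q$. This gives the first property.

By (3), choose $p_t$ with $\ell(p_t,y)\le\min_{I_t}\ell(\cdot,y)+\varepsilon-\gamma$ for all $y$. Jensen's inequality gives
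$$
\ell(\mathbb Ep_t,y)\le\ell(u,y)+\varepsilon-\gamma+\eta\max_{t,y'}\ell(p_t,y').
$$
Take $\eta$ so small that the last term is at most $\gamma$. ∎

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^n$. For $\sigma>0$, define $\Phi_\sigma(x)\in L^2(\zeta)$ by
$$
\Phi_\sigma(x)=\exp\Big(\frac{\langle\zeta,x\rangle}{\sigma}-\frac{\|x\|_2^2+R^2}{2\sigma^2}\Big).
$$
Its kernel is $\exp((\langle x,x'\rangle-R^2)/\sigma^2)$, so $\|\Phi_\sigma(x)\|\le1$ on $X$.

**Lemma 2.** *Take $r,\eta$ from Lemma 1, and let $f:X\to Q$. Suppose an open set $C\subseteq\mathbb R^n$ satisfies $\Pr(\sigma\zeta\notin C)\le\eta$, and*
$$
\|f(x)-f(x')\|_\infty\le r\quad\text{whenever }x-x'\in C-C.
$$
*Then (4) holds for $\Phi_\sigma$ and some $W$ of norm $O(\exp(R^2/2\sigma^2))$.*

*Proof.* For $z\in\mathbb R^n$, the set $\{f(x):x\in X,\ z-x\in C\}$ has diameter at most $r$. Let $I_t$ be the first box containing it, and put $G(z)=p_t$. The points $z$ for which a given box fails form a union of translates of $C$, which is open. Hence $G$ is Borel.

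If $\sigma\zeta\in C$, the box chosen at $x+\sigma\zeta$ contains $f(x)$. By Lemma 1, the prediction $p(x)=\mathbb E\,G(x+\sigma\zeta)$ has loss at most $\ell(f(x),y)+\varepsilon$. Shifting the Gaussian density gives
$$
p(x)=\exp(R^2/2\sigma^2)\ \mathbb E\big[G(\sigma\zeta)\,\Phi_\sigma(x)\big].
$$
So $p=W\Phi_\sigma$, with $\|W\|\le\exp(R^2/2\sigma^2)\max_t\|p_t\|_2$. ∎

If $\varepsilon>\rho(\infty)$, Lemma 2 applies to every $f$ with $r=2M$, $C=\mathbb R^n$ and $\sigma=1$. In the next two proofs we may therefore assume that the relevant radius is finite.

**Theorem 1.** *If $\varepsilon>\rho(r_-)$, there is a convexification with excess $\varepsilon$ and norm $s^{O(R^2)}$. There is also a learner with excess $\varepsilon$ and time $n\,s^{O(R^2)}$.*

*Proof.* Choose a stable radius $r$ with $\rho(r)<\varepsilon$. Given a graph, let
$$
C=\{v:|\langle a,v\rangle|<\tfrac r2\|a\|_2\text{ for every nonzero }a\text{ in the graph}\}.
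$$
By (2), the output changes by at most $r$ when $x-x'\in C-C$. A union bound gives $\Pr(\sigma\zeta\notin C)\le2s\exp(-r^2/8\sigma^2)$.

Take $\sigma^2=r^2/(8\log(2s/\eta))$, which is the same for all graphs of size at most $s$. Lemma 2 gives the norm $O((2s/\eta)^{4R^2/r^2})$. ∎

**Theorem 2.** *If the scale is regular and $\varepsilon>\rho(r_+)$, there is a convexification with excess $\varepsilon$ and norm $\exp(O(R^2))$. There is also a learner with excess $\varepsilon$ and time $n\exp(O(R^2))$. Neither depends on $s$.*

*Proof.* **(1.)** We find $r$ with $\rho(r)<\varepsilon$, and $\kappa\le1$, such that every chord satisfies
$$
H\le\max(r,\kappa D). \tag{5}
$$
For unary nodes, take $r=r_+$ and $\kappa=1$. Otherwise choose $\delta'>\delta$ with $\rho(r_+(\delta'))<\varepsilon$, and put $r=r_+(\delta')$ and $\kappa=\delta/\delta'$. A chord $(D,H)$ at scale $\delta$ is a chord $(\kappa D,H)$ at scale $\delta'$, which gives (5).

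Choose $\gamma>0$ with $\rho(r+\gamma)<\varepsilon$, and take $\eta$ from Lemma 1 for the radius $r+\gamma$. Let $k$ be the largest arity. In both cases there is $\nu\ge2$ with $k\kappa^\nu\le1$ and $q2^{-\nu}\le\eta$.

**(2.)** Attach a seminorm on $\mathbb R^n$ to each form $z$ as in (1), and to each node $h$ with arguments $z_i$:
$$
\Gamma_z(v)=\sum_u|w_u|\,\Gamma_{h_u}(v)+|\langle a,v\rangle|,\qquad \Gamma_h(v)=\kappa\max_i\Gamma_{z_i}(v).
$$
By induction with (1) and (5), each form or node changes by at most $r+\Gamma(x-x')$ between $x$ and $x'$.

**(3.)** A second induction gives $\|\Gamma(\zeta)\|_{L^\nu}\le\sqrt\nu$. At a form, use Minkowski's inequality and $\|\langle a,\zeta\rangle\|_{L^\nu}\le\sqrt\nu\|a\|_2$. At a node, use $\Gamma_h^\nu\le\kappa^\nu\sum_i\Gamma_{z_i}^\nu$ and $k\kappa^\nu\le1$.

Let $C$ be the set on which all $q$ output seminorms are less than $\gamma/2$, and take $\sigma=\gamma/(4\sqrt\nu)$. Markov's inequality gives $\Pr(\sigma\zeta\notin C)\le q2^{-\nu}\le\eta$. Apply Lemma 2 with radius $r+\gamma$. ∎

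## 5 Proof of Optimality

We encode strings $\xi\in\{0,1\}^d$ as inputs $x(\xi)$. A Boolean function $g$ is *available at amplitude $H$* if some form equals $Hg(\xi)$ at every $x(\xi)$. Circuits have fan-in two, and their size counts the inputs.

One can negate $g$ or lower its amplitude at no cost. A chord from $z$ to $z'$, of length $D$ and height $H$, turns amplitude $D$ into amplitude $H$. To do this, feed the node with the arguments $z+(z'-z)g$, subtract $\phi(\delta z)$, and correct the sign.

We use the following standard theorem [Goldreich et al., 1986; Håstad et al., 1999]. If one-way functions exist, then for each fixed $j$ there is a *pseudorandom* family of functions $\{0,1\}^\lambda\to\{0,1\}^j$. Its members have circuits of size polynomial in $\lambda$. No polynomial-time oracle algorithm distinguishes a random member from a uniformly random function with non-negligible advantage.

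### 5.1 From Circuits to Lower Bounds

**Lemma 3.** *Let $\rho(H)>\varepsilon$. There is a polynomial $S$ with the following property. Suppose that, for infinitely many $\lambda$, we have an encoding of $\{0,1\}^d$ with $d\le\lambda$, computable in time polynomial in $\lambda$. Suppose that every circuit of size $S(\lambda)$ is then available at amplitude $H$ in a graph of size $s_0\le\mathrm{poly}(\lambda)$. Then, for some $s=O(s_0)$:*

1. *every convexification with excess $\varepsilon$ has norm $\Omega(2^{d/2})$;*
2. *if one-way functions exist, no learner with excess $\varepsilon$ has running time that is both polynomial in $\lambda$ and $o(2^d)$.*

*Proof.* **(1.) Hard labels.** Apply the minimax theorem to (3). We obtain a box $I$ with sides at most $H$, points $u_y\in I$, and a distribution $\pi$ on $Y$ such that
$$
\gamma:=L_0-\sum_y\pi_y\ell(u_y,y)-\varepsilon>0,\qquad L_0:=\inf_p\sum_y\pi_y\ell(p,y).
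$$
Since $\ell\ge0$, replacing $\pi$ by $\pi'\ge(1-\eta)\pi$ lowers $L_0$ by at most $\eta L_0$. So we may assume that $\pi$ has dyadic entries. It is then sampled from a fixed number $j$ of fair bits.

Let $y(\xi)$ be a labeling computed by a circuit. Each coordinate of $y\mapsto u_y$ has oscillation at most $H$. It is therefore a constant plus a convex combination of $\{0,H\}$-valued functions of $y$. Hence a graph of size $O(s_0)$ outputs $u_{y(\xi)}$ at $x(\xi)$. We choose $S$ large enough for the two kinds of labeling below.

**(2.) Convexifications.** Draw the $j$ bits from a uniformly random affine map $\mathbb F_2^d\to\mathbb F_2^j$. The labels are then pairwise independent with law $\pi$. By Fenchel duality, for $y$ in the support of $\pi$ there are affine minorants $\ell(p,y)\ge\alpha_y+\langle\beta_y,p\rangle$ with
$$
\sum_y\pi_y\alpha_y=L_0,\qquad\sum_y\pi_y\beta_y=0,\qquad\|\beta_y\|_2\le\Lambda.
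$$
For every $W$ of norm at most $B$, the mean loss over $\xi$ is thus at least
$$
2^{-d}\sum_\xi\alpha_{y(\xi)}-B\,\Big\|2^{-d}\sum_\xi\beta_{y(\xi)}\otimes\Phi(x(\xi))\Big\|.
$$
By pairwise independence, this has expectation at least $L_0-B\Lambda2^{-d/2}$. Comparison with (4) gives $B\ge\gamma2^{d/2}/\Lambda$.

**(3.) Learners.** Now draw the $j$ bits from an oracle, queried at $\xi$ padded with zeros. Run the learner on $N$ examples with uniform $\xi$, and let $\hat p$ be its prediction at a fresh uniform point with label $y$. Put
$$
Z=\min(\ell(\hat p,y),T)-\ell(u_y,y),\qquad T=L_0\big/\min_{\pi_y>0}\pi_y.
$$
This variable is bounded. For a pseudorandom oracle, the learner's guarantee and step (1.) give $\mathbb EZ\le\varepsilon$.

For a uniformly random oracle, $y$ has law $\pi$ and is independent of $\hat p$, unless the test point was already sampled. The choice of $T$ ensures that $\sum_y\pi_y\min(\ell(p,y),T)\ge L_0$ for every $p$. Hence $\mathbb EZ\ge\varepsilon+\gamma-O(N2^{-d})$.

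If $N=o(2^d)$, accepting with a probability affine in $Z$ distinguishes the two oracles with constant advantage. This is a contradiction. ∎

### 5.2 Below the First Radius

**Lemma 4.** *Let $0<H<r_-$. Encode $x(\xi)=\tau\xi$, where $\tau=1/\lceil\sqrt d\,\rceil$. Every circuit of size $S$ is available at amplitude $H$ in a graph of size $O(S+d\log d)$.*

*Proof.* **(1.) Amplification.** Start from any positive amplitude, and consider all amplitudes reachable by finitely many chords and lowerings. They form an interval, which is either $[0,\infty)$ or stable by construction. It therefore contains $H$.

To count the steps, fix an expanding chord $(D_0,H_0)$, which exists because $r_+\ge r_->0$. Given an amplitude $\theta$, cut this chord into $\lceil D_0/\theta\rceil$ equal pieces. One piece has length at most $\theta$ and height at least $\theta H_0/(D_0+\theta)$.

While $\theta\le\theta_0:=(H_0-D_0)/2$, one node thus multiplies the amplitude by at least $2H_0/(H_0+D_0)>1$. So $O(\log d)$ nodes raise an input bit to amplitude $\theta_0$, and a constant number more raise it to $H$.

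**(2.) Conjunction.** A Borel function whose second differences all vanish is affine. So for some node and some vectors $z,v$,
$$
\Delta:=\phi(\delta(z+2v))-2\phi(\delta(z+v))+\phi(\delta z)\ne0.
$$
A second difference with step $v$ is a sum of four second differences with step $v/2$. We may therefore assume $\|v\|_\infty\le H/2$.

If $g_1$ and $g_2$ are available at amplitude $H$, the arguments $z+(g_1+g_2)v$ are forms. The node then has the value $c_0+c_1(g_1+g_2)+\Delta g_1g_2$, for constants $c_0,c_1$. Subtracting the affine part and normalizing makes $g_1g_2$ available at the fixed amplitude $|\Delta|/(1+2|c_1|/H)$. By step (1.), a constant number of nodes restore it to $H$. Conjunction and negation generate all circuits. ∎

**Theorem 3.** *Let $\varepsilon<\rho(r_-)$ and $R\ge1$. No convexification with excess $\varepsilon$ has norm polynomial in $n+s$. If one-way functions exist, no learner with excess $\varepsilon$ runs in time polynomial in $n+s$.*

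*Proof.* Choose $H<r_-$ with $\rho(H)>\varepsilon$. Apply Lemmas 3 and 4 with $n=d=\lambda$. ∎

### 5.3 Below the Second Radius

Above $r_-$, the preceding construction fails. Once a gate has reduced a signal below a stable radius, no sequence of nodes can restore it. We must compute without letting the amplitude fall.

Assume that a stable radius exists, and fix an expanding chord $(D,H)$. Choose a stable interval containing $H$, with right endpoint $H^*$, and put
$$
K=\Big\lceil\frac{2(H+H^*)}{H-D}\Big\rceil. \tag{6}
$$

**Lemma 5.** *Let $U$ be a finite set. Let $\mathcal S$ be a family of Boolean functions on $U$ that realizes every pattern on every set of at most $K$ points. From the members of $\mathcal S$ at amplitude $H$, a graph can make any Boolean function on $U$ available at amplitude $H$.*

*Proof.* Let $\mathcal A\subseteq\mathbb R^U$ consist of all forms of graphs whose only sources are the functions $Hg$ with $g\in\mathcal S$. This set is convex, and it is closed under negation and addition of constants. By the induction that gave (2), its members have oscillation at most $H^*$.

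We show by induction on $|T|$ that the restriction of $\mathcal A$ to any $T\subseteq U$ contains $[0,H]^T$. For $|T|\le K$, this follows from the hypothesis and convexity.

Let $|T|>K$ and $v\in\{0,H\}^T$. For each $i\in T$, choose $F_{v,i}\in\mathcal A$ equal to $v$ on $T\setminus\{i\}$. Its error at $i$ is at most $H+H^*$. The average $F_v$ of these $|T|$ functions is therefore within $\eta:=(H-D)/2$ of $v$ on all of $T$. For every $c\in\mathbb R^T$,
$$
\max_v\langle c,F_v|_T\rangle\ \ge\ \max_v\langle c,v\rangle-\eta\|c\|_1.
$$
The right side is the support function of $[\eta,H-\eta]^T$. So the convex hull of the functions $F_v|_T$ contains this cube, whose side is $D$.

After subtracting $\eta$, every Boolean function on $T$ is available exactly at amplitude $D$. The chord raises it to amplitude $H$. This gives all vertices of $[0,H]^T$, and convexity completes the induction. ∎

**Lemma 6.** *Suppose every Boolean function of at most $K$ bits of $\xi$ is available at amplitude $H$. Then every circuit of size $S$ is available at amplitude $H$, with $O(S^K)$ further forms.*

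*Proof.* Process the gates in order, keeping available every Boolean function of at most $K$ of the wires computed so far.

A function of the new wire and $K-1$ old wires is a function of at most $K+1$ old wires. Apply Lemma 5 with $U=\{0,1\}^{K+1}$, taking for $\mathcal S$ the functions of at most $K$ coordinates. The hypothesis holds because any $K$ distinct points are separated by at most $K-1$ coordinates. Indeed, while two points agree on the chosen coordinates, adding a coordinate that separates them increases the number of classes.

Each application costs a constant number of forms, and each gate needs $O(S^{K-1})$ applications. ∎

**Theorem 4.** *Let $\varepsilon<\rho(r_+)$. There is $c>0$ such that the following holds for all sufficiently large $R$. No convexification with excess $\varepsilon$ has norm $O((n+s)^{cR^2})$. If one-way functions exist, no learner with excess $\varepsilon$ runs in time $O((n+s)^{cR^2})$.*

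*Proof.* If there is no stable radius, Theorem 3 applies. Otherwise choose an expanding chord $(D,H)$ with $\rho(H)>\varepsilon$, and define $K$ by (6).

**(1.) Encoding.** Fix an integer $l$. Put $P=K^2l+1$ and $\Sigma=\{1,\dots,K^4\}$. There are maps $\chi_1,\dots,\chi_P:\{0,1\}^l\to\Sigma$ such that every set of at most $K^2$ strings is mapped injectively by one of them. Indeed, a random map fails on a given set with probability at most $1/2$, and there are at most $2^{K^2l}$ nonempty sets to consider.

Write $\xi=(\xi_1,\dots,\xi_t)$ with rows $\xi_i\in\{0,1\}^l$, so that $d=lt$. The input has $P$ blocks, each with coordinates indexed by $\Sigma^t$. Block $j$ has the entry $c_0=\lceil H\sqrt K\rceil$ at position $(\chi_j(\xi_1),\dots,\chi_j(\xi_t))$, and zeros elsewhere. Then $\|x(\xi)\|_2^2=c_0^2P$. For large $R$ we may thus take $l=\Omega(R^2)$.

**(2.) Functions of one block.** For $A\subseteq\Sigma^t$, let $g_A$ indicate that the nonzero position of a given block lies in $A$. If $|A|\le K$, then $Hg_A=\langle a,x\rangle$ with $\|a\|_2\le1$. Otherwise split $A$ into $K$ nearly equal parts $A_i$. Then
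$$
Dg_A=\frac{D}{H(K-1)}\sum_{i=1}^KHg_{A\setminus A_i}.
$$
The coefficients sum to at most one, by (6). The chord raises $Dg_A$ to $Hg_A$.

Since $|A\setminus A_i|\le(1-\frac1{2K})|A|$, this recursion has depth $O(t)$. Every Boolean function of one block is therefore available with $2^{O(t)}$ forms, where the implied constant does not depend on $l$.

**(3.) Functions of $K$ bits.** Such a function depends on at most $K$ rows. Let $U$ be the set of possible values of those rows. Let $\mathcal S$ consist of the Boolean functions of their images under a single $\chi_j$. These are functions on $U$, and they are available by step (2.).

Any $K$ points of $U$ involve at most $K^2$ strings, so some $\chi_j$ gives the points distinct images. Hence $\mathcal S$ realizes every pattern on them, and Lemma 5 applies. Since $|U|\le2^{Kl}$, the additional cost does not depend on $t$.

**(4.) Counting.** Put $\lambda=2^t$ and let $t\to\infty$. By Lemma 6, the hypothesis of Lemma 3 holds with $n+s\le C_l\lambda^C$, where $C$ does not depend on $l$. On the other hand, $2^d=\lambda^l$. Lemma 3 therefore excludes both norm and time $O((n+s)^{l/(3C)})$. Finally, $l=\Omega(R^2)$. ∎

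For these $R$, the number of examples cannot be independent of $n$ and $s$ either, even with unlimited time. Every labeling has some circuit, so for large $s$ step (3.) of Lemma 3 applies directly to a uniformly random labeling. At regular scales, $\rho(r_+)$ is thus also the exact threshold for size-independent sample complexity.

### 5.4 Inputs in a Cube

For inputs bounded coordinate by coordinate, the middle regime becomes intractable.

**Theorem 5.** *Replace $X$ by $[-R,R]^n$, and replace $\|a\|_2$ by $\|a\|_1$ in (1).*

1. *If $\varepsilon<\rho(r_+)$ and $R$ is large enough, the conclusions of Theorem 3 hold.*
2. *Suppose the arities are bounded and $r_+$ is right-continuous at $\delta$. If $\varepsilon>\rho(r_+)$, then for each $R$ a convex program gives a learner with excess $\varepsilon$ in time polynomial in $n$ and independent of $s$.*

*Proof.* **(1.)** If there is no stable radius, use Lemma 4, whose vectors $a$ have at most one nonzero entry. Otherwise choose an expanding chord with $\rho(H)>\varepsilon$. Let $x(\xi)$ list all Boolean functions of at most $K$ bits of $\xi$, each multiplied by $\lceil H\rceil\le R$. Apply Lemmas 6 and 3 with $d=\lambda$.

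**(2.)** If $r_+=\infty$, a constant prediction suffices. Otherwise (5) holds with $\rho(r)<\varepsilon$ and $\kappa<1$. Replace each scaled node by
$$
\psi(z)=\inf_u\Big\{\phi(\delta u)+\tfrac r2+\kappa\big(\|z-u\|_\infty-\tfrac r2\big)_+\Big\}.
$$
Suppose $\|z-v\|_\infty\le r/2$. Taking $u=v$ gives $\psi(z)\le\phi(\delta v)+r/2$. By (5), every $u$ satisfies
$$
\phi(\delta v)-\phi(\delta u)\le r+\kappa\big(\|z-u\|_\infty-\tfrac r2\big)_+,
$$
so $\psi(z)\ge\phi(\delta v)-r/2$. By induction, the new graph is within $r/2$ of the old one. Its nodes are $\kappa$-Lipschitz.

Choose $\gamma>0$ with $\rho(r+6\gamma)<\varepsilon$, and apply Lemma 1 at this radius. Center every form and node of the new graph at its value for $x=0$, so that all lie in $[-R,R]$. Unfold the graph into a tree and set the centered forms at depth $T$ to zero. This changes the output by at most $\kappa^TR\le\gamma$, for a constant $T$.

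Each centered form is the mean of a random term, which is a signed node, a signed coordinate or zero. Estimate it by averaging $N$ independent terms, estimating the sampled nodes recursively. If $k$ bounds the arities, the expected error at height $i$ satisfies $E_i\le kE_{i-1}+R/\sqrt N$, with $E_0=0$. For a large constant $N$, the sampling error is at most $\gamma$ with probability at least $1-\eta$. Rounding the coordinates to a grid of mesh $\gamma$ adds at most $\gamma$.

Thus a constant number $d_0$ of rounded coordinates, sampled independently of $x$, locate $f(x)$ in a set of diameter $r+6\gamma$ with probability at least $1-\eta$. Predict the corresponding $p_t$ and take the expectation. By Lemma 1, this has excess $\varepsilon$.

The result is a combination, with bounded sum of absolute coefficients, of the $O(n^{d_0})$ indicators of grid cells in $d_0$ coordinates. These indicators, divided by $n^{d_0/2}$, form a convexification of norm $O(n^{d_0/2})$. ∎

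## 6 Scale Mechanism for Convexification

We return to the Euclidean ball and evaluate the thresholds.

### 6.1 Losses

**Lemma 7.** *Let $r\le2M$. For $Q=[-1,1]$ and $Y=\{\pm1\}$, the absolute loss has $\rho(r)=r/2$. The square loss, continued linearly outside $Q$, has $\rho(r)=r-r^2/4$. The cross entropy on $q$ logits has*
$$
\rho(r)=\log\frac{q\,e^r}{e^r+q-1}.
$$

*Proof.* In the first two cases let $I=[c-h,c+h]$. The optimal prediction equalizes the regrets of the two labels. For the absolute loss it is $c$, with regret $h$. For the square loss it is $c(1-h)$, with regret $(2h-h^2)(1-c^2)$. Both regrets are maximized by $c=0$ and $h=r/2$.

For the cross entropy, equalizing the regrets gives the value $\log\sum_y\max_{u\in I}\mathrm{softmax}(u)_y$. It suffices to consider cubes of side $r$. If $\pi$ is the softmax of the center, the summand is $\pi_ye^r/(\pi_ye^r+1-\pi_y)$. This is concave in $\pi_y$, so the sum is largest for uniform $\pi$. ∎

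### 6.2 Circles

Tied weights and unrolled recurrences are special cases of (1), so all the upper bounds cover them.

Forbidding the reuse of hidden nodes does not lower the threshold $\rho(r_-)$. On circuits of logarithmic depth, Lemma 4 produces graphs of logarithmic depth and bounded fan-in. These unfold into trees of polynomial size. Hence Theorem 3 holds for trees: unconditionally for convexifications, and for learners if pseudorandom functions of logarithmic depth exist.

### 6.3 Functions and Algorithms

Let $m(\delta)$ be the largest root of $m=\tanh(\delta m)$.

| Node | Scale | $r_-$ | $r_+$ |
|---|---|---|---|
| tanh | any | $2m(\delta)$ | $2m(\delta)$ |
| sigmoid | any | $m(\delta/4)$ | $m(\delta/4)$ |
| ReLU, or maximum | $\delta\le1$ | $0$ | $0$ |
| ReLU, or maximum | $\delta>1$ | $\infty$ | $\infty$ |
| rounded ReLU $\Delta\lfloor z_+/\Delta\rfloor$ | $\delta<1$ | $\Delta$ | $\Delta(\lceil\frac1{1-\delta}\rceil-1)$ |
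| rounded ReLU | $\delta=1$ | $\Delta$ | $\infty$ |
| nonconstant $\{0,1\}$-valued node | any | $1$ | $1$ |

For tanh, sigmoid, ReLU and the maximum, the tallest chords of length $D$ have heights $2\tanh(\delta D/2)$, $\tanh(\delta D/4)$, $\delta D$ and $\delta D$. For the rounded ReLU, the lengths of chords of height $j\Delta$ have the unattained infimum $(j-1)\Delta/\delta$. A nonconstant $\{0,1\}$-valued node has arbitrarily short chords of height one. These facts give the table.

**(1.) ReLU.** At $\delta=1$, Theorem 2 applies. For the absolute loss, its proof allows $p_t\in Q$, with $\gamma$ and $\eta$ of order $\varepsilon$ and $\nu$ of order $\log(1/\varepsilon)$. As $\varepsilon\to0$, the time is $n\exp(O(R^2\varepsilon^{-2}\log(1/\varepsilon)))$ at every depth.

**(2.) Rounding.** Quantized networks exhibit the middle regime. At $\delta=1$, any excess absolute loss above $\Delta/2$ is attainable in polynomial time. Yet for every $\varepsilon<1$ and large $R$, the cost must grow with the size, however fine the rounding is.

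**(3.) Maximum.** For the binary maximum, the scale $\delta=1$ is irregular, and the conclusion of Theorem 2 fails. This node computes disjunction without losing amplitude. Encode $\xi$ by $\lfloor R^2/H^2\rfloor$ one-hot blocks of length $\lambda$, with a rational entry $H$. Lemma 3 then gives the conclusion of Theorem 4 whenever $\varepsilon<\rho(H)$. So regularity cannot be dropped.

**(4.) Algorithms.** The mean edge weight of a maximum-weight perfect matching is 1-Lipschitz, whatever the size of the instance. Such a node has $r_-=0$ for $\delta\le1$. The indicator that the algorithm selects a given edge has $r_-=1$ at every scale. Passing on the value of an algorithm and passing on its decision therefore have different costs.

### 6.4 When Does Scale Work?

If $r$ is stable, so are its multiples, and hence every chord satisfies $H\le D+r$. It follows that $r_-=0$ exactly when no chord is expanding.

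Let $\mathrm{Lip}$ be the supremum of the Lipschitz constants of the library, in the maximum norm. Assume that one-way functions exist, and take any loss in Lemma 7, with $q\ge2$ for the cross entropy. Then ***every positive excess risk is attainable in polynomial time if and only if $\delta\le1/\mathrm{Lip}$.***

For example, consider the LSTM gate $uv$, where $u=\mathrm{sigmoid}(z_1)$ and $v=\tanh z_2$. Its gradient has $\ell_1$ norm
$$
u(1-u)|v|+u(1-v^2)\le u+\tfrac14u(1-u)^2\le1,
$$
and the supremum is one. Its critical scale is therefore $1$.

## 7 Landscape

Xiao [2018] conjectures that every local minimum of a neural graph is nearly global. We prove this up to the critical scale, after one linear branch is added.

**Theorem 6.** *Let $\gamma>0$ and fix a distribution on $X\times Y$. There is a vector $\psi(x)$ of $s^{O(R^2)}$ features, chosen without the labels, with the following property. For any parametrized family $f_\theta$ of graphs of size at most $s$, every local minimum of*
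$$
\mathcal E(\theta,V)=\mathbb E\,\ell\big(f_\theta(x)+V\psi(x),y\big)
$$
*is within $\Lambda(r_-+\gamma)$ of $\inf\mathcal E$. At a regular scale, $\exp(O(R^2))$ features give the bound $\Lambda(r_++\gamma)$. The implied constants depend on $\gamma$.*

*Proof.* Let $r$ be $r_-$ or $r_+$, which we may assume finite. Consider the auxiliary loss $(M-\langle p,y\rangle)_+$, where $y$ ranges over the signed coordinate vectors. Predicting the center of the box shows that its function $\rho$ is at most $r/2$ at $r$. Theorem 1 or 2 therefore gives $\Phi$ and maps $W_\theta$, of norm at most $B$, with
$$
\|f_\theta(x)-W_\theta\Phi(x)\|_\infty\le r/2+\gamma/4.
$$

Let $\psi(x)$ be the coordinates of $\Phi(x)$ along the top $N=\lceil16B^2/\gamma^2\rceil$ eigenvectors of $\mathbb E\,\Phi(x)\otimes\Phi(x)$. This operator has trace at most one, so its other eigenvalues are at most $1/N$. Restricting $W_\theta$ to the top eigenvectors gives $V_\theta$ with
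$$
\mathbb E\|f_\theta-V_\theta\psi\|_\infty\le r/2+\gamma/4+B/\sqrt N\le(r+\gamma)/2.
$$

At a local minimum $(\theta,V)$, convexity makes $V$ globally optimal for that $\theta$. For any $(\theta',V')$,
$$
\mathcal E(\theta,V)\le\mathcal E(\theta,V'+V_{\theta'}-V_\theta)\le\mathcal E(\theta',V')+\Lambda(r+\gamma).\qquad∎
$$

## 8 Conclusion

The chords of single nodes determine how far neural graphs can be convexified. The first stable radius gives the limit for polynomial time, and the tallest expanding chord gives the limit for size-independent cost. Convex programs approach both limits, and the lower bounds show that other methods cannot improve on them.

The upper bounds apply to each fixed architecture. The lower bounds concern all graphs of a given size under worst-case distributions, so a particular architecture or distribution may be easier. We have not settled the boundary cases $\varepsilon=\rho(r_\pm)$, nor the size-independent threshold at irregular scales.
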